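\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\cD{{\mathcal D}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf Pontryagin's Principle for Nonlocal Stochastic Control with
Fractional and Measure Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
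\maketitle

\begin{abstract}
We consider a uniformly elliptic diffusion on $\R^d$ whose bounded coefficients depend on a
time-independent control $u$ through $\cS u=\mu*u$, where $\mu$ is a probability measure. The
dependence on $\cS u$ is Lipschitz and differentiable. The diffusion matrix is a measurable scalar
times a uniformly continuous matrix, and the matrix factor may be controlled when $\mu$ has a
density. For state costs in $L^r$, $1<r<\infty$, and an initial density in $L^{r'}$ (or any initial
law if $r>1+d/2$), we compute the effect of a spike variation and prove Pontryagin's principle in
every dimension, for any nonnegative Borel control cost. The principle reduces to the linear rule
of Ani\c{t}a and Di Persio for all data if and only if $\mu$ has no atoms. In particular, their
theorem for $(I-\Delta)^{-1}$ holds without its restrictions to $d\le3$, scalar diffusion, $H^1$
data and convex costs. It extends to $(I-\Delta)^{-\theta}$ for every $\theta>0$, and for nonconvex
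costs it fails at $\theta=0$. Time-dependent controls are treated for integrable kernels, diffusion
matrices uniformly continuous in space, and terminal costs in the parabolic trace space.
\end{abstract}

\section{Introduction}

Let $T,M_0>0$, $d\ge1$, $Q=(0,T)\times\R^d$, and let $\cU$ be the set of Borel functions
$u:\R^d\to[0,M_0]$. This paper concerns the problem
$$\underset{u\in\cU}{\text{Minimize}}\ \ J(u)=J_0(u)+\int_{\R^d}h(x,u(x))\,dx,\leqno({\bf P})$$
in which
$$J_0(u)=\int_QG(t,x)\rho^u(t,x)\,dx\,dt+\int_{\R^d}G_T(x)\rho^u(T,x)\,dx$$
and the state $\rho^u$ solves the Fokker-Planck equation
\begin{equation}\label{FP}
\left\{\begin{array}{l}
\displaystyle\frac{\partial\rho}{\partial t}=-\nabla\cdot\big(b(x,\cS u(x))\rho\big)
+\frac12\frac{\partial^2}{\partial x_i\partial x_j}\big(q_{ij}(x,\cS u(x))\rho\big)\quad\text{in }Q,
\vspace{2mm}\\ \rho(0)=\rho_0 .
\end{array}\right.
\end{equation}
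The control reaches the coefficients through a Borel probability measure $\mu$ on $\R^d$:
$$\cS u(x)=\int_{\R^d}u(x-y)\,\mu(dy).$$
We call $u^*$ optimal if $J(u^*)=\inf_{\cU}J<+\infty$.

One may think of $\rho$ as the density of a population, of $u$ as the rate at which a substance is
released, and of $\mu$ as the way the substance spreads. The main example is
$\cS=(I-\Delta)^{-\theta}$. For $\theta>0$ the measure $\mu$ has the even density
$$\mathcal B_\theta(x)=\frac1{\Gamma(\theta)}\int_0^\infty
e^{-t}\,t^{\theta-1}(4\pi t)^{-d/2}e^{-|x|^2/(4t)}\,dt .$$
For $\theta=0$ it is the Dirac mass $\delta_0$, and $u$ is a local feedback.

We say that a function of $(x,s)\in\R^d\times[0,M_0]$ is \emph{regular in $s$} if it is bounded and
Borel, Lipschitz in $s$ uniformly in $x$, and differentiable in $s$ (from one side at the
endpoints). We fix $r\in(1,\infty)$, put $r'=r/(r-1)$, and work under the hypotheses below.

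\begin{itemize}
\item[\bf(H1)] $b:\R^d\times[0,M_0]\to\R^d$ is regular in $s$.
\item[\bf(H2)] $q=\kappa A$, where the scalar $\kappa$ and the symmetric matrix $A$ are regular in
$s$, $A$ is uniformly continuous, and $\kappa\ge\gamma$, $A\ge\gamma I$ for some $\gamma>0$. If $\mu$
is not absolutely continuous, then $A$ does not depend on $s$.
\item[\bf(H3)] $\rho_0$ is a probability measure. Either it has a density in $L^{r'}(\R^d)$, or
$r>1+d/2$.
\item[\bf(H4)] $G\in L^r(Q)$, $G_T\in L^r(\R^d)$, and $h:\R^d\times[0,M_0]\to[0,+\infty]$ is Borel.
\end{itemize}
Since $h$ may be infinite, any Borel pointwise constraint on the control is included.

The stochastic counterpart of $(P)$ is
$$\underset{u\in\cU}{\text{Minimize}}\ \ \E\Big[\int_0^TG(t,X^u(t))\,dt+G_T(X^u(T))\Big]
+\int_{\R^d}h(x,u(x))\,dx,\leqno({\bf P_S})$$
where $X^u$ is a weak solution, with $\sigma=q^{1/2}$, of
\begin{equation}\label{SDE}
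dX=b(X,\cS u(X))\,dt+\sigma(X,\cS u(X))\,dW,\qquad X(0)\sim\rho_0 .
\end{equation}

The closest earlier result is due to Ani\c{t}a and Di Persio \cite[Theorem 4.1]{AD26}. They take
$\cS=(I-\Delta)^{-1}$ and $h(x,w)=(1+|x|^2)^\beta h_0(w)$, and show that an optimal control obeys the
\emph{linear rule}
\begin{equation}\label{linear}
u^*(x)\in\argmin_{w\in[0,M_0]}\big\{w\,\cS^*F(x)+h(x,w)\big\}\quad\text{for a.e. }x .
\end{equation}
Here $\cS^*$ is the adjoint of $\cS$,
$F=\int_0^T\rho\,(\partial_sb\cdot\nabla p+\frac12\partial_sq:D^2p)\,dt$, and $p$ is the dual state.
Their assumptions are that $d\le3$, that $q$ is scalar, that $\rho_0,G_T\in H^1$, that
$b\in C_b^{1,2}$ and $q\in C^2_b$, and that $h_0$ is convex and continuous. They leave three problems
open: matrix-valued diffusion, time-dependent controls, and the sharp range of $\theta$ for
$(I-\Delta)^{-\theta}$. Their previous paper \cite{AD25} obtains \eqref{linear} in any dimension for
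a Sobolev kernel, whose boundedness is used in the proof, again with scalar diffusion, $G_T\in H^1$
and a convex cost.

Our main result, Theorem \ref{main}, is a Pontryagin principle under (H1)--(H4) alone. Its
Hamiltonian contains one explicit nonlinear term for each atom of $\mu$. If there are no atoms, it
is the rule \eqref{linear}; if there is an atom, \eqref{linear} fails for some nonconvex $h$
(Theorem \ref{sharp}). Thus, for $(I-\Delta)^{-\theta}$ and general $h$, the range of validity of
\eqref{linear} is exactly $\theta>0$, in every dimension and for a fully controlled diffusion matrix.
Theorem \ref{timedep} covers time-dependent controls when $\mu$ has a density, $q$ is uniformly
continuous in $x$, and $G_T$ lies in the trace space, which is $H^1$ for $r=2$.

The scheme of spike variation and duality is that of \cite{AD25,AD26}. The estimates differ in three
respects. First, we move $\cS$ onto fixed integrable functions and use their Lebesgue points, so no
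bound on the kernel is needed. Second, we write the terminal cost as a resolvent integral, so $G_T$
needs no derivatives. Third, at an atom the coefficients change by an amount of order one, and we
handle this by dividing the equation by $\kappa$, as in a classical time change, and integrating by
parts in time.

For Pontryagin's principle in Fokker-Planck control with nonsmooth costs we refer to \cite{BB}.
Nonlinear corrections to the Hamiltonian are familiar for local controls in the leading part of
divergence-form equations; see \cite{Lou} and \cite{Wa}. The latter paper also uses Lebesgue points
in place of continuity assumptions.
\vspace{3mm}

Section 2 describes how $\cS$ acts on spikes. Section 3 treats the state equation, its link with
$(P_S)$, and the existence of optimal controls. The maximum principle, its sharpness and its
time-dependent version are proved in Section 4. Section 5 discusses what is not covered, and the
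Appendix supplies the parabolic estimates.
\vspace{3mm}

\noindent{\bf Notations.}
Repeated indices $i,j$ are summed and $A:B=A_{ij}B_{ij}$. The ball $B_\eps(x_0)$ has Lebesgue
measure $m_\eps$. Spaces with no domain indicated are over $\R^d$, and $\|\cdot\|_a$ is the $L^a$
norm over the domain of the function concerned. We put
$$W^{1,2}_r(Q)=L^r(0,T;W^{2,r})\cap W^{1,r}(0,T;L^r),\qquad
\cW_r=\{\psi\in W^{1,2}_r(Q);\ \psi(T)=0\},$$
$$L_u\varphi=\tfrac12q(x,\cS u(x)):D^2\varphi+b(x,\cS u(x))\cdot\nabla\varphi,\qquad
\langle\rho_0,\varphi\rangle=\int_{\R^d}\varphi\,d\rho_0 .$$
The space $W^{1,2}_r(Q)$ embeds in $C([0,T];L^r)$, and in $C_b(\overline Q)$ if $r>1+d/2$. Hence (H3)
gives
\begin{equation}\label{trace}
|\langle\rho_0,\psi(0)\rangle|\le C\|\psi\|_{W^{1,2}_r(Q)},\qquad
|\langle\rho_0,\varphi\rangle|\le C\|\varphi\|_{W^{2,r}} .
\end{equation}
Constants $C$ may change from line to line and never depend on the controls.

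\section{Properties of the operator $\cS$}

We split $\mu=\mu_c+\sum_{k\ge1}a_k\delta_{y_k}$, where $\mu_c$ has no atoms, $a_k>0$, and the $y_k$
are distinct. The sum may be finite or empty. For a Borel function $f\in L^1$ let
$$\cS^*f(x)=\int f(x+y)\,\mu(dy),\qquad \cS_c^*f(x)=\int f(x+y)\,\mu_c(dy).$$
By Fubini's theorem these integrals converge absolutely for a.e.\ $x$, their $L^1$ norms are at most
$\|f\|_1$, and $\int f\,\cS u\,dx=\int u\,\cS^*f\,dx$ for bounded $u$. Also, $\cS$ maps $\cU$ into $\cU$,
and changing $u$ on a null set changes $\cS u$ only on a null set.

\begin{lemma}\label{ac}
Suppose that $\mu$ has a density $K$. Then the functions $\cS u$, $u\in\cU$, have a common modulus of
continuity. If $u_n\to u$ weakly$^*$ in $L^\infty$, then $\cS u_n\to\cS u$ pointwise.
\end{lemma}

\begin{proof}
We have $|\cS u(x+y)-\cS u(x)|\le M_0\|K(\cdot+y)-K\|_1$, and $K(x-\cdot)\in L^1$ for each $x$.
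\end{proof}

\begin{lemma}\label{chi}
For $x_0\in\R^d$ let $\chi_\eps=\cS\one_{B_\eps(x_0)}$, so that $0\le\chi_\eps\le1$ and
$\|\chi_\eps\|_1=m_\eps$.
\begin{itemize}
\item[(i)] $\sup_x\mu_c(B_\eps(x))\to0$ as $\eps\to0$. In particular, $\|\chi_\eps\|_\infty\to0$ if
$\mu$ has no atoms.
\item[(ii)] If $f\in L^1$, then $m_\eps^{-1}\int\chi_\eps f\,dx\to\cS^*f(x_0)$ for a.e.\ $x_0$.
\item[(iii)] If $f_n\ge0$ and $\|f_n\|_1\to0$, then
$\inf_n\lim_{\eps\to0}m_\eps^{-1}\int\chi_\eps f_n\,dx=0$ for a.e.\ $x_0$.
\item[(iv)] $\int\chi_\eps|g|^r\,dx\le Cm_\eps^{1/(d+1)}\|g\|^r_{W^{1,r}}$ for all $g\in W^{1,r}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $\mu_c(B_{\eps_n}(x_n))\ge c>0$ with $\eps_n\to0$. The sequence $(x_n)$ is bounded
because $\mu_c$ is finite, and any of its limit points is an atom of $\mu_c$, which is impossible.
For the second claim, note that $\chi_\eps(x)=\mu(B_\eps(x-x_0))$.

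(ii) Since $\int\chi_\eps f\,dx=\int_{B_\eps(x_0)}\cS^*f\,dx$, this is Lebesgue's differentiation
theorem.

(iii) By (ii) the infimum equals $\inf_n\cS^*f_n(x_0)$ a.e. The integral of this function is at most
$\inf_n\|f_n\|_1=0$.

(iv) Combine H\"older's inequality, the bound $\|\chi_\eps\|_{d+1}\le m_\eps^{1/(d+1)}$, and the
embedding $W^{1,r}\subset L^{r(d+1)/d}$.
\end{proof}

Given $u,v\in\cU$ and $x_0\in\R^d$, the spike variation of $u$ towards $v$ is
\begin{equation}\label{spike}
u_\eps=u+(v-u)\one_{B_\eps(x_0)} .
\end{equation}

\begin{theorem}\label{Sspike}
Let $u\in\cU$ and $\eta=\cS u$. Let $\Psi:\R^d\times[0,M_0]\to\R$ be Borel, with $\Psi(x,\eta(x))=0$ and
$$|\Psi(x,s)-\Psi(x,s')|\le f(x)|s-s'|$$
for some Borel $f\in L^1$. Suppose that $F(x)=\partial_s\Psi(x,\eta(x))$ exists for every $x$, and put
\begin{equation}\label{Ham}
\cH(x,w)=(w-u(x))\,\cS_c^*F(x)+\sum_{k\ge1}\Psi\big(x+y_k,\ \eta(x+y_k)+a_k(w-u(x))\big).
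\end{equation}
Then, for every $v\in\cU$ and a.e.\ $x_0$,
$$\lim_{\eps\to0}\frac1{m_\eps}\int_{\R^d}\Psi(x,\cS u_\eps(x))\,dx=\cH(x_0,v(x_0)).$$
\end{theorem}

\begin{proof}
The second arguments of $\Psi$ in \eqref{Ham} are $\mu$-averages of numbers in $[0,M_0]$, so they lie
in $[0,M_0]$. Since $|F|\le f$, the integral and the series in \eqref{Ham} converge absolutely, for
all $w$, wherever $\cS^*f(x)<\infty$.

Let $\xi=v-u$, $\xi_\eps=\xi\one_{B_\eps(x_0)}$, $\zeta_0=\mu_c*\xi_\eps$, and
$\zeta_k=a_k\xi_\eps(\cdot-y_k)$ for $k\ge1$. Then $\cS u_\eps=\eta+\sum_{k\ge0}\zeta_k$. If $\zeta$ is
the sum of any subfamily of the $\zeta_k$, then $\eta+\zeta$ again takes values in $[0,M_0]$, and we
write $\Psi[\zeta](x)=\Psi(x,\eta(x)+\zeta(x))$.

\medskip\noindent{\bf Step 1.} Define
$$f_n(x)=\sup\Big\{\Big|\frac{\Psi(x,s)}{s-\eta(x)}-F(x)\Big|;\ s\in[0,M_0],\ 0<|s-\eta(x)|<\frac1n\Big\}.$$
Rational $s$ suffice in the supremum, so $f_n$ is Borel. As $f_n\le2f$ and $f_n\to0$ pointwise,
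$\|f_n\|_1\to0$. By Lemma \ref{chi}(i), $\sup|\zeta_0|\to0$. Hence, for each $n$ and all small $\eps$,
$$|\Psi[\zeta_0]-F\zeta_0|\le M_0\chi_\eps f_n .$$
Moreover $\int F\zeta_0\,dx=\int_{B_\eps(x_0)}\xi\,\cS_c^*F\,dx$. Lemma \ref{chi}(iii) and Lebesgue's
theorem now give
$$\frac1{m_\eps}\int\Psi[\zeta_0]\,dx\longrightarrow\xi(x_0)\,\cS_c^*F(x_0)\quad\text{for a.e. }x_0 .$$

\medskip\noindent{\bf Step 2.} For $k\ge1$,
$$\int\Psi[\zeta_k]\,dx=\int_{B_\eps(x_0)}\Psi\big(x+y_k,\eta(x+y_k)+a_k\xi(x)\big)\,dx .$$
The last integrand is a fixed $L^1$ function. After division by $m_\eps$, the integral therefore
tends for a.e.\ $x_0$ to the $k$-th term of the series in $\cH(x_0,v(x_0))$.

\medskip\noindent{\bf Step 3.} Fix $N$. For small $\eps$ the balls $B_\eps(x_0+y_k)$, $1\le k\le N$, are
disjoint, and $\zeta_k$ vanishes outside the $k$-th ball. Thus
$$\Big|\Psi\Big[\sum_{k\ge0}\zeta_k\Big]-\sum_{k=0}^N\Psi[\zeta_k]\Big|
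\le f\sum_{k>N}|\zeta_k|+2f\,\sup|\zeta_0|\sum_{k=1}^N\one_{B_\eps(x_0+y_k)} .$$
For a.e.\ $x_0$, the integral of the right-hand side divided by $m_\eps$ has upper limit at most
$M_0\sum_{k>N}a_kf(x_0+y_k)$. This tends to $0$ as $N\to\infty$ whenever $\cS^*f(x_0)<\infty$. Steps 1
and 2 complete the proof.
\end{proof}

\section{Equivalence of $(P_S)$ and $(P)$ and existence of an optimal control}

By (H2) and Lemma \ref{ac}, the matrices $A(x,\cS u(x))$, $u\in\cU$, have a common modulus of
continuity. Proposition \ref{maxreg} in the Appendix therefore applies to all the operators $L_u$,
with the same constants and the same sector $\Sigma$. Let $\Lambda$ be the boundary of $\Sigma$,
oriented upwards. The operator $L_u$ with domain $W^{2,r}$ generates the analytic semigroup
\begin{equation}\label{semigroup}
e^{tL_u}=\frac1{2\pi i}\int_\Lambda e^{\lambda t}(\lambda-L_u)^{-1}d\lambda,\qquad t>0,
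\end{equation}
on $L^r$, and $t\mapsto e^{tL_u}$ is smooth from $(0,\infty)$ to $\mathcal L(L^r,W^{2,r})$; see
\cite[Chapter 2]{Lu}.

A \emph{weak solution} of \eqref{FP} is a function $\rho\in L^{r'}(Q)$ such that
\begin{equation}\label{weak}
\int_Q\rho\,(-\partial_t\psi-L_u\psi)\,dx\,dt=\langle\rho_0,\psi(0)\rangle
\end{equation}
for all $\psi\in C_c^\infty([0,T)\times\R^d)$ or, equivalently by density, for all $\psi\in\cW_r$. The
variational solution used in \cite{AD26} is a weak solution in this sense, with $r=2$.

\begin{theorem}\label{state}
Assume (H1)--(H4) and let $u\in\cU$. Equation \eqref{FP} has exactly one weak solution $\rho^u$, and
$\rho^u\in C^\infty((0,T];L^{r'})$. Equation \eqref{SDE} has a weak solution, and every weak solution
has density $\rho^u(t)$ at each time $t\in(0,T]$. Consequently $(P)$ and $(P_S)$ have the same cost.
\end{theorem}

\begin{proof}
Write $L=L_u$. Uniqueness holds because $-\partial_t-L$ maps $\cW_r$ onto $L^r(Q)$. By \eqref{trace},
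the formula
\begin{equation}\label{rho}
\int\rho^u(t)\,g\,dx=\langle\rho_0,e^{tL}g\rangle,\qquad g\in L^r,
\end{equation}
defines $\rho^u\in C^\infty((0,T];L^{r'})$. For $f\in L^r(Q)$, the solution $\psi\in\cW_r$ of
$-\partial_t\psi-L\psi=f$ satisfies $\psi(0)=\int_0^Te^{tL}f(t)\,dt$. If $f\in C_c^\infty(Q)$, this
integral converges in $W^{2,r}$, and so
\begin{equation}\label{duhamel}
\int_Q\rho^uf\,dx\,dt=\Big\langle\rho_0,\int_0^Te^{tL}f(t)\,dt\Big\rangle=\langle\rho_0,\psi(0)\rangle .
\end{equation}
The right-hand side is bounded by $C\|f\|_r$. Hence $\rho^u\in L^{r'}(Q)$, and \eqref{duhamel} extends
to all $f\in L^r(Q)$. This proves \eqref{weak}.

We use two results of Krylov \cite[Chapter 2, Sections 3 and 6]{Kr80}. An It\^o equation with bounded
Borel coefficients and uniformly elliptic diffusion has a weak solution, and any solution satisfies
$\E\int_0^T|f(t,X(t))|\,dt\le C\|f\|_{d+1}$. Fix $\tau\in(0,T]$ and $g\in C_c^\infty$. Proposition
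\ref{maxreg}(i) on $(0,\tau)$, with right-hand side $Lg$, yields after adding $g$ a function
$\psi\in W^{1,2}_r\cap W^{1,2}_{d+1}$ with $\partial_t\psi+L\psi=0$ and $\psi(\tau)=g$. Approximate
$\psi$ in $W^{1,2}_{d+1}$, hence uniformly, by smooth functions of compact support. It\^o's formula and
Krylov's estimate give
$$\E\,g(X(\tau))=\langle\rho_0,\psi(0)\rangle=\langle\rho_0,e^{\tau L}g\rangle=\int\rho^u(\tau)\,g\,dx .$$
Thus $X(\tau)$ has density $\rho^u(\tau)$.
\end{proof}

The following construction lets us treat the running and terminal costs together. Let $\Theta$ be the
disjoint union of $(0,T)$ and $\Lambda$. Give it the finite measure $\nu$ equal to $dt$ on $(0,T)$ and
to $|e^{\lambda T}|\,|d\lambda|$ on $\Lambda$. For complex functions on $\Theta\times\R^d$ put
$$\cD z=-\partial_tz\ \text{ on }Q,\qquad\cD z=\lambda z\ \text{ on }\Lambda\times\R^d,\qquad
(f,z)=\int_\Theta\int_{\R^d}fz\,dx\,d\nu .$$
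Let $\cX=L^r(\Theta\times\R^d)$ and
$$\cY=\{z\in L^r(\Theta;W^{2,r});\ \cD z\in\cX,\ z|_Q\in\cW_r\},\qquad
\|z\|_{\cY}=\|z\|_{L^r(\Theta;W^{2,r})}+\|\cD z\|_r .$$
By \eqref{trace} and the finiteness of $\nu$, the functional
$$\ell(z)=\langle\rho_0,z|_{t=0}\rangle+\frac1{2\pi i}\int_\Lambda e^{\lambda T}\langle\rho_0,z(\lambda)\rangle\,d\lambda$$
is bounded on $\cY$. It does not depend on the control. Finally, let $\mathcal G\in\cX$ be equal to
$G$ on $Q$ and to $G_T$ on $\Lambda\times\R^d$.

\begin{proposition}\label{repr}
For $u\in\cU$, the operator $\cP_u=\cD-L_u$ is an isomorphism from $\cY$ onto $\cX$, and
$\|\cP_u^{-1}\|\le C$. There is $\Pi_u\in L^{r'}(\Theta\times\R^d)$ such that
\begin{equation}\label{Pi}
\ell(z)=(\Pi_u,\cP_uz)\quad\text{for all }z\in\cY .
\end{equation}
If $P_u=\cP_u^{-1}\mathcal G$, then $J_0(u)=\ell(P_u)$, and for every $\tilde u\in\cU$
\begin{equation}\label{diff}
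\cP_{\tilde u}(P_{\tilde u}-P_u)=(L_{\tilde u}-L_u)P_u .
\end{equation}
\end{proposition}

\begin{proof}
The first claim combines the two parts of Proposition \ref{maxreg}. The function $\Pi_u$ represents
the bounded functional $\ell\circ\cP_u^{-1}$ on $\cX$. The first term of $\ell(P_u)$ is $\int_Q\rho^uG$
by \eqref{weak}, and the second is $\int\rho^u(T)G_T$ by \eqref{semigroup} and \eqref{rho}. Identity
\eqref{diff} follows from $\cP_{\tilde u}P_{\tilde u}=\cP_uP_u$.
\end{proof}

\subsection{Existence of an optimal control}

The direct method, used as in \cite{AD26}, requires no coercivity of $h$.

\begin{theorem}\label{exist}
Assume (H1)--(H4). Suppose that $\mu$ has a density, that $h(x,\cdot)$ is convex and lower
semicontinuous for every $x$, and that $J\not\equiv+\infty$. Then $(P)$ has an optimal control.
\end{theorem}

\begin{proof}
By Proposition \ref{repr}, $J_0$ is bounded on $\cU$. Take a minimizing sequence $u_n$ converging
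weakly$^*$ in $L^\infty$ to some $u^*\in\cU$. Lemma \ref{ac}, \eqref{diff} and dominated convergence give
$$|J_0(u_n)-J_0(u^*)|\le C\|(L_{u_n}-L_{u^*})P_{u^*}\|_r\longrightarrow0 .$$
Hence $\int h(x,u_n)\,dx\to\inf J-J_0(u^*)$. By Mazur's lemma in $L^2(e^{-|x|}dx)$, there are convex
combinations $\bar u_n$ of $\{u_j;\ j\ge n\}$ that converge to $u^*$ a.e. Lower semicontinuity,
Fatou's lemma and convexity yield
$$\int h(x,u^*)\,dx\le\liminf_n\int h(x,\bar u_n)\,dx\le\inf J-J_0(u^*),$$
so $u^*$ is optimal.
\end{proof}

\section{The Pontryagin maximum principle}

We return to (H1)--(H4), with no further assumption. Fix $u\in\cU$, put $\eta=\cS u$ and $\rho=\rho^u$,
and drop the index $u$ from $L$, $\cP$, $P$, $\Pi$. The dual problem is
\begin{equation}\label{dual}
\left\{\begin{array}{l}
\displaystyle\frac{\partial p}{\partial t}=-b(x,\eta)\cdot\nabla p-\frac12q(x,\eta):D^2p-G\quad\text{in }Q,
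\vspace{1mm}\\ p(T)=G_T .
\end{array}\right.
\end{equation}
Its mild solution is $p(t)=P(t)+e^{(T-t)L}G_T$, $0\le t\le T$. It belongs to $C([0,T];L^r)$ and to
$W^{1,2}_r((0,\tau)\times\R^d)$ for every $\tau<T$. The norm $\|D^2p(t)\|_r$ need not be integrable up
to $T$, so the time integral in \eqref{linear} must first be given a meaning.

\begin{lemma}\label{V}
The limits
$$V_1=\lim_{\tau\uparrow T}\int_0^\tau\rho\,\nabla p\,dt,\qquad
V_2=\lim_{\tau\uparrow T}\int_0^\tau\rho\,D^2p\,dt$$
exist in $L^1(\R^d)$. Moreover $V_1=\int_\Theta\Pi\,\nabla P\,d\nu$ and $V_2=\int_\Theta\Pi\,D^2P\,d\nu$.
\end{lemma}

\begin{proof}
Let $\partial^\alpha$ be a spatial derivative of order one or two, and let $R(\lambda)=(\lambda-L)^{-1}$.

\medskip\noindent{\bf Step 1.} For $g\in L^r$ put $Y(t)=\int_0^{T-t}e^{sL}g\,ds$. Since
$LY(t)=e^{(T-t)L}g-g$, we have $Y\in C([0,T];W^{2,r})$, with norm at most $C\|g\|_r$, and $Y(T)=0$. For
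$T/2<\tau<T$,
$$\int_{T/2}^\tau\rho\,\partial^\alpha e^{(T-t)L}g\,dt
=-\big[\rho\,\partial^\alpha Y\big]_{T/2}^\tau+\int_{T/2}^\tau\partial_t\rho\;\partial^\alpha Y\,dt .$$
The right-hand side converges in $L^1$ as $\tau\uparrow T$, because $\rho\in C^1([T/2,T];L^{r'})$. On
$(0,T/2)$ we use $\rho\in L^{r'}(Q)$ and $\|e^{(T-t)L}g\|_{W^{2,r}}\le C\|g\|_r$. It follows that
$$\mathcal Tg=\lim_{\tau\uparrow T}\int_0^\tau\rho\,\partial^\alpha e^{(T-t)L}g\,dt$$
defines a bounded operator $\mathcal T:L^r\to L^1$. As $\rho\,\partial^\alpha P\in L^1(Q)$, the limits
$V_1$ and $V_2$ exist.

\medskip\noindent{\bf Step 2.} Let $\phi\in L^\infty$ and $B=\phi\,\partial^\alpha$. By \eqref{Pi} and
\eqref{weak},
$$(\Pi,BP)=\ell(\cP^{-1}BP)=\int_Q\rho\,BP\,dx\,dt
+\frac1{2\pi i}\int_\Lambda e^{\lambda T}\langle\rho_0,R(\lambda)BR(\lambda)G_T\rangle\,d\lambda .$$
Since $\phi$ is arbitrary, it remains to show that
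\begin{equation}\label{laplace}
\frac1{2\pi i}\int_\Lambda e^{\lambda T}\langle\rho_0,R(\lambda)BR(\lambda)g\rangle\,d\lambda
=\int\phi\,\mathcal Tg\,dx,\qquad g\in L^r .
\end{equation}
Both sides are continuous in $g\in L^r$, so we may take $g\in W^{2,r}$. Then, on $\Sigma$,
$$\|R(\lambda)g\|_{W^{2,r}}\le C\|R(\lambda)(\lambda_0-L)g\|_r=O(|\lambda|^{-1}),\qquad
\|R(\lambda)BR(\lambda)g\|_r=O(|\lambda|^{-2}),$$
where $\lambda_0$ is the vertex of $\Sigma$. Thus
$Z(t)=\frac1{2\pi i}\int_\Lambda e^{\lambda t}R(\lambda)BR(\lambda)g\,d\lambda$ belongs to
$C([0,T];L^r)$, and $Z(0)=0$ by Cauchy's theorem in $\Sigma$. For $t>0$, $Z$ is smooth with values in
$W^{2,r}$, and $Z'-LZ=Be^{tL}g$ by \eqref{semigroup}. Duhamel's formula gives
$$Z(T)=\int_0^Te^{tL}Be^{(T-t)L}g\,dt .$$
Now \eqref{duhamel}, with $f(t)=Be^{(T-t)L}g$, is exactly \eqref{laplace}.
\end{proof}

Choose finite Borel representatives of $V_1$ and $V_2$, and define
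\begin{equation}\label{Psi}
\begin{split}
\Psi(x,s)=\frac{\kappa(x,\eta(x))}{\kappa(x,s)}\Big[&\big(b(x,s)-b(x,\eta(x))\big)\cdot V_1(x)\\
&+\frac12\big(q(x,s)-q(x,\eta(x))\big):V_2(x)\Big].
\end{split}
\end{equation}
This function satisfies the hypotheses of Theorem \ref{Sspike}, with $f=C(|V_1|+|V_2|)$ and
\begin{equation}\label{F}
F(x)=\frac{\partial b}{\partial s}(x,\eta(x))\cdot V_1(x)+\frac12\frac{\partial q}{\partial s}(x,\eta(x)):V_2(x).
\end{equation}
We denote the corresponding function \eqref{Ham} by
$$\cH_u(x,w)=(w-u(x))\,\cS_c^*F(x)+\sum_{k\ge1}\Psi\big(x+y_k,\ \eta(x+y_k)+a_k(w-u(x))\big).$$

\begin{theorem}[Pontryagin's principle]\label{main}
Assume (H1)--(H4).
\begin{itemize}
\item[(i)] For all $u,v\in\cU$ and a.e.\ $x_0\in\R^d$, the spike variation \eqref{spike} satisfies
$$\lim_{\eps\to0}\frac{J_0(u_\eps)-J_0(u)}{m_\eps}=\cH_u(x_0,v(x_0)).$$
\item[(ii)] If $u^*$ is an optimal control, then for a.e.\ $x\in\R^d$
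\begin{equation}\label{PMP}
u^*(x)\in\argmin_{w\in[0,M_0]}\big\{\cH_{u^*}(x,w)+h(x,w)\big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We write $b,\kappa,A$ for the coefficients evaluated at $(x,\eta(x))$, and $b_\eps,\kappa_\eps,A_\eps$
for those evaluated at $(x,\cS u_\eps(x))$. Put $L_\eps=L_{u_\eps}$, $\cP_\eps=\cP_{u_\eps}$,
$c_\eps=\kappa/\kappa_\eps$ and $z_\eps=P_{u_\eps}-P$. Since $|\cS u_\eps-\eta|\le M_0\chi_\eps$,
\begin{equation}\label{coef}
|b_\eps-b|+|\kappa_\eps-\kappa|+|A_\eps-A|+|1-c_\eps|+|c_\eps b_\eps-b|\le C\chi_\eps .
\end{equation}
If $g\in L^a(\Theta\times\R^d)$ with $a\in\{r,r'\}$, then Lemma \ref{chi}(ii), applied to
$\int_\Theta|g|^a\,d\nu$, shows that
\begin{equation}\label{leb}
\|\chi_\eps^{1/a}g\|_a=O(m_\eps^{1/a})\quad\text{for a.e. }x_0 .
\end{equation}
We use \eqref{leb} only for countably many functions $g$, none of which depends on $x_0$ or $\eps$.
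The exceptional points therefore form a null set.

\medskip\noindent{\bf Step 1: the increment of the cost.} From the definitions,
$$\cP-c_\eps\cP_\eps=(c_\eps b_\eps-b)\cdot\nabla+\tfrac12\kappa(A_\eps-A):D^2+(1-c_\eps)\cD .$$
By Proposition \ref{repr}, $J_0(u_\eps)-J_0(u)=(\Pi,\cP z_\eps)$ and $\cP_\eps z_\eps=(L_\eps-L)P$. Hence
$$J_0(u_\eps)-J_0(u)=\big(\Pi,c_\eps(L_\eps-L)P\big)+E_1+E_2+E_3,$$
where
$$E_1=\big(\Pi,(c_\eps b_\eps-b)\cdot\nabla z_\eps\big),\quad
E_2=\tfrac12\big(\Pi,\kappa(A_\eps-A):D^2z_\eps\big),\quad
E_3=\big(\Pi,(1-c_\eps)\cD z_\eps\big).$$
The coefficients depend only on $x$, so Lemma \ref{V} gives
$$\big(\Pi,c_\eps(L_\eps-L)P\big)=\int_{\R^d}\Psi(x,\cS u_\eps(x))\,dx .$$
In view of Theorem \ref{Sspike}, (i) follows once we show that each $E_j$ is $o(m_\eps)$ for a.e.\ $x_0$.

\medskip\noindent{\bf Step 2: the size of $z_\eps$.} The uniform bound on $\cP_\eps^{-1}$, together with
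\eqref{coef}, \eqref{leb} and $\chi_\eps\le\chi_\eps^{1/r}$, yields
\begin{equation}\label{z1}
\|z_\eps\|_{\cY}\le C\big\|\chi_\eps(|\nabla P|+|D^2P|)\big\|_r=O(m_\eps^{1/r}).
\end{equation}
Applying Lemma \ref{chi}(iv) to $z_\eps$ and $\nabla z_\eps$ and integrating over $\Theta$, we obtain
\begin{equation}\label{z2}
\big\|\chi_\eps^{1/r}(|z_\eps|+|\nabla z_\eps|)\big\|_r
\le Cm_\eps^{1/(r(d+1))}\|z_\eps\|_{\cY}=o(m_\eps^{1/r}).
\end{equation}

\medskip\noindent{\bf Step 3: the terms $E_1$ and $E_2$.} By H\"older's inequality, \eqref{coef},
\eqref{leb} and \eqref{z2},
$$|E_1|\le C\|\chi_\eps^{1/r'}\Pi\|_{r'}\,\|\chi_\eps^{1/r}\nabla z_\eps\|_r=o(m_\eps).$$
If $\mu$ is not absolutely continuous, then $A_\eps=A$ by (H2), and $E_2=0$. Otherwise
$\|\chi_\eps\|_\infty\to0$ by Lemma \ref{chi}(i), and \eqref{leb} and \eqref{z1} give
\begin{equation}\label{E2}
|E_2|\le C\|\chi_\eps\|_\infty^{1/r}\,\|\chi_\eps^{1/r'}\Pi\|_{r'}\,\|z_\eps\|_{\cY}=o(m_\eps).
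\end{equation}

\medskip\noindent{\bf Step 4: the term $E_3$.} When $\mu$ has atoms, the argument of \eqref{E2} gives
only $O(m_\eps)$, so we move $\cD$ to the other factor. Choose $\Pi_n\to\Pi$ in
$L^{r'}(\Theta\times\R^d)$ such that $\Pi_n|_Q\in C_c^\infty(Q)$ and $\Pi_n(\lambda,\cdot)=0$ for
$\lambda\in\Lambda$ with $|\lambda|>n$. Let $\Pi_n'$ be $\partial_t\Pi_n$ on $Q$ and $\lambda\Pi_n$ on
$\Lambda\times\R^d$. Then $\Pi_n'\in L^{r'}(\Theta\times\R^d)$. Because $c_\eps$ does not depend on time,
$$E_3=\big(\Pi_n',(1-c_\eps)z_\eps\big)+\big(\Pi-\Pi_n,(1-c_\eps)\cD z_\eps\big).$$
For fixed $n$ the first term is $o(m_\eps)$, by the argument used for $E_1$. The second is bounded by
$C\|\chi_\eps^{1/r'}(\Pi-\Pi_n)\|_{r'}\|z_\eps\|_{\cY}$. With $f_n=\int_\Theta|\Pi-\Pi_n|^{r'}d\nu$,
estimate \eqref{z1} therefore gives
$$\limsup_{\eps\to0}\frac{|E_3|}{m_\eps}\le C(x_0)\Big(\lim_{\eps\to0}\frac1{m_\eps}\int\chi_\eps f_n\,dx\Big)^{1/r'},$$
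where $C(x_0)$ does not depend on $n$. By Lemma \ref{chi}(iii), the infimum over $n$ is zero for a.e.\
$x_0$. This proves (i).

\medskip\noindent{\bf Step 5: the pointwise rule.} Let $u=u^*$. There is a Borel null set $N$ outside
which $h(x,u^*(x))$ and $\cS^*(|V_1|+|V_2|)(x)$ are finite. On $(\R^d\setminus N)\times[0,M_0]$ the
function $\cH_{u^*}$ is finite and Borel, and $\cH_{u^*}(x,u^*(x))=0$. Consider the Borel sets
$$\mathcal E_n=\big\{(x,w);\ x\notin N,\ h(x,w)\le n,\ \cH_{u^*}(x,w)+h(x,w)<h(x,u^*(x))\big\}.$$
By the Jankov--von Neumann theorem \cite[Theorems 18.1 and 21.10]{Ke}, the projection of
$\mathcal E_n$ on $\R^d$ is Lebesgue measurable, and $\mathcal E_n$ has a Lebesgue measurable selection
over it.

If (ii) is false, one of these projections has positive measure. After discarding a null set, we
obtain a Borel set $O$ of positive measure and $v\in\cU$ such that $(x,v(x))\in\mathcal E_n$ on $O$ and
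$v=u^*$ elsewhere. The function $h(\cdot,v)-h(\cdot,u^*)$ is locally integrable. Divide the inequality
$J(u_\eps)-J(u^*)\ge0$ by $m_\eps$ and let $\eps\to0$. Part (i) and Lebesgue's theorem give
$$\cH_{u^*}(x_0,v(x_0))+h(x_0,v(x_0))-h(x_0,u^*(x_0))\ge0\quad\text{for a.e. }x_0 .$$
This contradicts the choice of $v$ on $O$.
\end{proof}

\begin{corollary}\label{cor}
Assume (H1)--(H4), let $u^*$ be optimal, and let $F$ be given by \eqref{F} with $u=u^*$. The linear
rule \eqref{linear} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\mu$ has no atoms; this includes $\cS=(I-\Delta)^{-\theta}$ for every $\theta>0$;
\item[(b)] $h(x,\cdot)$ is convex for every $x$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), $\cH_{u^*}(x,w)=(w-u^*(x))\cS^*F(x)$. In case (b), test \eqref{PMP} with
$w_\tau=u^*(x)+\tau(w-u^*(x))$, $0<\tau<1$. Convexity gives
$$\tau^{-1}\cH_{u^*}(x,w_\tau)+h(x,w)\ge h(x,u^*(x)).$$
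As $\tau\to0$, the first term tends to $(w-u^*(x))\cS^*F(x)$, by dominated convergence in the series.
\end{proof}

\begin{remark}
The hypotheses (H1)--(H4) of \cite{AD26} imply ours, with $r=2$, $\kappa=1$ and $A=q$. The controls
there also lie in a weighted $L^2$ space. Spike variations preserve that condition, and the proof
above compares $u^*$ only with its spike variations. Hence Theorem 4.1 of \cite{AD26} remains true
when its hypothesis (H5) is deleted altogether, provided that $\partial_sq\,\Delta p$ is replaced by
$\partial_sq:D^2p$ and the time integrals are read as in Lemma \ref{V}.
\end{remark}

\begin{remark}
Let $\theta=0$ and $q=\kappa(x,s)A(x)$. Then \eqref{PMP} says that $u^*(x)$ minimizes
$$w\mapsto h(x,w)+\frac{\kappa(x,u^*)}{\kappa(x,w)}\Big[\big(b(x,w)-b(x,u^*)\big)\cdot V_1
+\frac12\big(\kappa(x,w)-\kappa(x,u^*)\big)A:V_2\Big].$$
The quotient has a simple interpretation for the population: the time spent in a small patch is
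inversely proportional to the diffusivity in that patch.
\end{remark}

\subsection{Sharpness of the linear rule}

\begin{theorem}\label{sharp}
Fix $d$, $T$, $M_0$ and $\mu$. The rule \eqref{linear} holds for every optimal control of every problem
satisfying (H1)--(H4) if and only if $\mu$ has no atoms. If $\mu$ has an atom, there is a
counterexample with $q=I$, with $b,\rho_0,G,G_T$ smooth, and with $h$ bounded and smooth in $w$.
\end{theorem}

\begin{proof}
One implication is Corollary \ref{cor}(a). Suppose that $\mu(\{y\})=a>0$. Take $r=2$, $q=I$, a Gaussian
density $\rho_0$, and a nonzero $\varphi\in C_c^\infty$. For $\tau\in(0,1]$ put
$$g(s)=\tau\tanh(s/\tau),\quad b(x,s)=-g(s)\nabla\varphi(x),\quad
G=\varphi-\tfrac12(T-t)\Delta\varphi,\quad G_T=0 .$$
For $s\ge0$ we have $0\le g(s)\le\min(s,\tau)$ and $0\le g'(s)\le1=g'(0)$.

The state $\rho$ of the zero control solves the heat equation, so it is positive and bounded. Its dual
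state is $p=(T-t)\varphi$. Hence $F=-f$, where
$$f=|\nabla\varphi|^2\int_0^T(T-t)\rho\,dt$$
is nonnegative, bounded, integrable, not identically zero, and independent of $\tau$.

Let $u\in\cU$ and $\eta=\cS u$, and let $z\in\cW_2$ be the dual state of $u$ minus $p$. Then
$-\partial_tz-L_uz=b(x,\eta)\cdot\nabla p$, so $\|\nabla z\|_2\le C\|b(\cdot,\eta)\|_2$ by Proposition
\ref{maxreg}. The constant does not depend on $\tau$, because $|b|\le\|\nabla\varphi\|_\infty$. Using
\eqref{weak} and $g(\eta)^2\le\tau\eta$, we find $C_1$, independent of $u$ and $\tau$, such that
\begin{align*}
J_0(u)-J_0(0)=\langle\rho_0,z(0)\rangle&=\int_Q\rho\,b(x,\eta)\cdot(\nabla p+\nabla z)\,dx\,dt\\
&\ge-\int f\,g(\eta)\,dx-C_1\tau\int|\nabla\varphi|^2\eta\,dx .
\end{align*}
Since $\eta(x)\ge au(x-y)$ and $g'\le1$,
$$g(\eta(x))\le g(au(x-y))+\eta(x)-au(x-y).$$
Consequently $J_0(u)-J_0(0)\ge-\int h(x,u(x))\,dx$, where we define
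$$h(x,w)=f(x+y)\,g(aw)+w\big[\cS^*f(x)-af(x+y)+C_1\tau\,\cS^*(|\nabla\varphi|^2)(x)\big].$$
This function is nonnegative and bounded, and $h(x,0)=0$. With this control cost, $u^*=0$ is optimal.

The rule \eqref{linear} would imply that $h(x,M_0)-M_0\cS^*f(x)\ge0$ a.e. But the integral of this
function is at most
$$(\tau-aM_0)\|f\|_1+C_1\tau M_0\|\nabla\varphi\|_2^2,$$
which is negative for small $\tau$.
\end{proof}

\subsection{Time-dependent controls}

Now let the controls be the Borel functions $u:Q\to[0,M_0]$, with $\cS$ acting in $x$ at each time,
and let the control cost be $\int_Qh(t,x,u)\,dx\,dt$. We keep (H3) and replace the other hypotheses by

\begin{itemize}
\item[\bf(H5)] $\mu$ has a density. The coefficients $b(t,x,s)$ and $q(t,x,s)$ are regular in $s$,
uniformly in $(t,x)$. The matrix $q$ is symmetric, $q\ge\gamma I$ with $\gamma>0$, and $q$ is uniformly
continuous in $x$, uniformly in $(t,s)$. The function $h:Q\times[0,M_0]\to[0,+\infty]$ is Borel,
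$G\in L^r(Q)$, and $G_T=g(T)$ for some $g\in W^{1,2}_r(Q)$.
\end{itemize}

We use the following case of \cite[Theorem 2.1]{Kr07}. Suppose that $L$ has bounded measurable
coefficients and a uniformly elliptic leading matrix that is uniformly continuous in $x$, uniformly in
$t$. Then $-\partial_t-L:\cW_r\to L^r(Q)$ is an isomorphism, and the norm of its inverse is bounded in
terms of $d,r,T$, the bounds, the ellipticity constant and the modulus of continuity.

By Lemma \ref{ac}, this applies to all the $L_u$ with one constant. By duality, \eqref{weak} has a
unique solution $\rho^u\in L^{r'}(Q)$, and \eqref{dual} has a unique solution $p^u\in W^{1,2}_r(Q)$. The
terminal cost is understood in the weak sense
$$\int G_T\rho^u(T):=\langle\rho_0,g(0)\rangle+\int_Q\rho^u(\partial_tg+L_ug)\,dx\,dt .$$
By \eqref{weak}, this does not depend on the choice of $g$, and it is the ordinary integral whenever
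$\rho^u\in C((0,T];L^{r'})$. Taking $g=p^u$ gives $J_0(u)=\langle\rho_0,p^u(0)\rangle$.

\begin{theorem}\label{timedep}
Assume (H3) and (H5). Let $u^*$ be an optimal time-dependent control, with state $\rho$ and dual state
$p$, and put
$$F=\rho\,\Big(\frac{\partial b}{\partial s}(t,x,\cS u^*)\cdot\nabla p
+\frac12\frac{\partial q}{\partial s}(t,x,\cS u^*):D^2p\Big)\in L^1(Q).$$
Then, for a.e.\ $(t,x)\in Q$,
$$u^*(t,x)\in\argmin_{w\in[0,M_0]}\big\{w\,(\cS^*F(t,\cdot))(x)+h(t,x,w)\big\}.$$
\end{theorem}

\begin{proof}
Extend all functions by zero outside $Q$. On $\R^{1+d}$, the operator $\cS$ is convolution with
$\delta_0\otimes\mu$, which has no atoms. We apply Section 2 in dimension $1+d$, with spikes $u_\eps$ of
$u^*$ towards a control $v$ on small balls of $\R^{1+d}$ centred at $(t_0,x_0)\in Q$.

The function $z_\eps=p^{u_\eps}-p\in\cW_r$ solves $(-\partial_t-L_\eps)z_\eps=(L_\eps-L)p$. As in
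\eqref{z1}, $\|z_\eps\|_{W^{1,2}_r(Q)}=O(m_\eps^{1/r})$ for a.e.\ $(t_0,x_0)$. By \eqref{weak},
$$J_0(u_\eps)-J_0(u^*)=\int_Q\rho\,(L_\eps-L)p\,dx\,dt+\int_Q\rho\,(L_\eps-L)z_\eps\,dx\,dt .$$
The last integral is at most
$C\|\chi_\eps\|_\infty^{1/r}\|\chi_\eps^{1/r'}\rho\|_{r'}\|z_\eps\|_{W^{1,2}_r(Q)}=o(m_\eps)$ in absolute
value. To the first we apply Theorem \ref{Sspike} with
$$\Psi(t,x,s)=\rho\,\big[(b(t,x,s)-b(t,x,\cS u^*))\cdot\nabla p+\tfrac12(q(t,x,s)-q(t,x,\cS u^*)):D^2p\big].$$
It follows that $m_\eps^{-1}(J_0(u_\eps)-J_0(u^*))\to\big((v-u^*)\,\cS^*F\big)(t_0,x_0)$ for a.e.\
$(t_0,x_0)$. Step 5 of the proof of Theorem \ref{main}, with $Q$ in place of $\R^d$, gives the
conclusion.
\end{proof}

\section{Final comments}

Hypothesis (H2) excludes a controlled anisotropy when $\mu$ is not absolutely continuous. In that
case $A(x,\cS u(x))$ may be merely measurable, and for $d\ge3$ a measurable uniformly elliptic matrix
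need not determine the law of the diffusion \cite{Na}. A general theory would first have to specify
which state is attached to a control.

Theorem \ref{main} is a necessary condition. We have proved existence only when $\mu$ has a density
and $h$ is convex and lower semicontinuous in the control. In the other cases the theorem applies to
any optimal control that exists. Its proof also covers controls of finite cost that are optimal only
with respect to changes on sets of small measure.

Time independence is used in the resolvent representation of the terminal cost and in Step 4 of the
main proof, and the Appendix needs it for the measurable factor $\kappa$. This is why Theorem
\ref{timedep} asks more of $G_T$, $\mu$ and $q$. Degenerate diffusions are not treated here.

\section{Appendix}

For constant $\kappa$ the next result is classical; see \cite{Kr07}. We include a proof because we need
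a measurable scalar factor and uniform constants. Its tools are standard: Lamberton's theorem,
freezing of coefficients, and the passage from maximal regularity to resolvent bounds as in \cite{Do}.

\begin{proposition}\label{maxreg}
Let $1<r<\infty$, $0<\gamma\le1$, and let $\omega$ be a modulus of continuity. Let
$L=\frac12\kappa(x)A(x):D^2+b(x)\cdot\nabla$ have Borel coefficients, with $A$ symmetric and
$$\gamma\le\kappa\le\gamma^{-1},\quad\gamma I\le A\le\gamma^{-1}I,\quad|b|\le\gamma^{-1},\quad
|A(x)-A(y)|\le\omega(|x-y|).$$
There are $C,\lambda_0>0$ and $\vartheta_0\in(\pi/2,\pi)$, depending only on $d,r,T,\gamma,\omega$, with
the following properties.
\begin{itemize}
\item[(i)] For $f\in L^r(Q)$ there is a unique $\psi\in\cW_r$ with $-\partial_t\psi-L\psi=f$, and
$\|\psi\|_{W^{1,2}_r(Q)}\le C\|f\|_r$. If also $f\in L^{r_1}(Q)$, $1<r_1<\infty$, then $\psi\in\cW_{r_1}$.
\item[(ii)] For $\lambda$ in $\Sigma=\{\lambda_0+\tau e^{i\vartheta};\ \tau\ge0,\ |\vartheta|\le\vartheta_0\}$,
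the map $\lambda-L:W^{2,r}\to L^r$ is an isomorphism, and
\begin{equation}\label{res}
|\lambda|\,\|g\|_r+\|g\|_{W^{2,r}}\le C\|(\lambda-L)g\|_r .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
{\bf Step 1.} Lamberton's theorem \cite{La} reads as follows. Let $\mathcal A$ generate a bounded
analytic semigroup on $L^2$ of a $\sigma$-finite measure space, and let this semigroup be contractive
for every $L^a$ norm, $1\le a\le\infty$. Then, for $f\in L^2(0,T;L^2)\cap L^r(0,T;L^r)$, the solution of
$\psi'=\mathcal A\psi+f$, $\psi(0)=0$, satisfies $\|\psi'\|_{L^r(0,T;L^r)}\le C\|f\|_{L^r(0,T;L^r)}$.

Let $A_0$ be a constant symmetric matrix with $\gamma I\le A_0\le\gamma^{-1}I$. The operator
$\frac12\kappa A_0:D^2$, with domain $H^2$, is the self-adjoint operator on $L^2(\kappa^{-1}dx)$
associated with the Dirichlet form $\frac12\int A_0\nabla g\cdot\nabla g\,dx$. Its semigroup is symmetric
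and sub-Markovian, so the theorem applies. The constant is uniform in $(\kappa,A_0)$: for any sequence
of such operators, the direct sum on a disjoint union of copies of $\R^d$ again satisfies the
hypotheses, so the best constants along the sequence are bounded.

Reverse time, and apply the Calder\'on--Zygmund inequality to $A_0:D^2$. For
$\psi\in C_c^\infty([0,T)\times\R^d)$ and $Q_\tau=(\tau,T)\times\R^d$ we get
\begin{equation}\label{frozen}
\|\partial_t\psi\|_{L^r(Q_\tau)}+\|D^2\psi\|_{L^r(Q_\tau)}
\le C\|\partial_t\psi+\tfrac12\kappa A_0:D^2\psi\|_{L^r(Q_\tau)} .
\end{equation}
The constant does not depend on $\tau\in[0,T)$, since the source can be extended by zero to $t<\tau$.

\medskip\noindent{\bf Step 2.} Put $f=-\partial_t\psi-L\psi$. Take $\phi\in C_c^\infty(B_\delta(0))$ with
$\|\phi\|_r=1$. Apply \eqref{frozen} to $\phi(\cdot-y)\psi$ with $A_0=A(y)$, raise to the power $r$, and
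integrate over $y\in\R^d$. With norms over $Q_\tau$, this gives
$$\|\partial_t\psi\|_r+\|D^2\psi\|_r\le C\|f\|_r+C\omega(\delta)\|D^2\psi\|_r
+C_\delta(\|\nabla\psi\|_r+\|\psi\|_r).$$
Choose $\delta$ small and interpolate $\nabla\psi$ between $\psi$ and $D^2\psi$. Then
$$\|\psi\|_{W^{1,2}_r(Q_\tau)}\le C\big(\|f\|_{L^r(Q)}+\|\psi\|_{L^r(Q_\tau)}\big).$$
Since $\|\psi(\tau)\|_r^r\le T^{r-1}\|\partial_t\psi\|_{L^r(Q_\tau)}^r$, Gronwall's lemma removes the last
term. By density, the estimate in (i) holds on $\cW_r$.

Linear interpolation of each of $\kappa,A,b$ joins $L$ to $\frac12\Delta$ within our class of
operators. The method of continuity therefore gives solvability. The same argument for the map
$\cW_r\cap\cW_{r_1}\to L^r(Q)\cap L^{r_1}(Q)$ proves the last claim of (i).

\medskip\noindent{\bf Step 3.} Let $g\in W^{2,r}$ and $\operatorname{Re}\lambda\ge0$. Fix
$\phi\in C^\infty([0,T])$ with $\phi=1$ on $[0,T/2]$ and $\phi(T)=0$. For
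$\psi=\phi(t)e^{-\lambda t}g$ we have
$$-\partial_t\psi-L\psi=e^{-\lambda t}\big(\phi\,(\lambda-L)g-\phi'g\big).$$
Also $\|e^{-\lambda t}\|_{L^r(0,T)}\le2\|e^{-\lambda t}\|_{L^r(0,T/2)}$. Hence (i) yields
$$|\lambda|\,\|g\|_r+\|g\|_{W^{2,r}}\le C_0\big(\|(\lambda-L)g\|_r+\|g\|_r\big).$$
This proves \eqref{res} for $\operatorname{Re}\lambda\ge\lambda_0:=2C_0$, and the method of continuity
gives invertibility there. Any other $\lambda\in\Sigma$ satisfies
$|\lambda-\lambda'|\le|\cot\vartheta_0|\,|\lambda'|$, where $\lambda'=\lambda_0+i\operatorname{Im}\lambda$.
If $\vartheta_0$ is close enough to $\pi/2$, a Neumann series around $\lambda'$ gives invertibility and
\eqref{res} at $\lambda$.
\end{proof}

\end{document}
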